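# Online Forecasting over Arbitrary Norm Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-step-ahead forecasting of a sequence of length $n$ that is observed in $\sigma$-subgaussian noise and lies in a symmetric convex set $K$. Baby and Wang (2019) solved this problem for total variation balls and found that forecasting can be strictly harder than smoothing. We determine the minimax cumulative squared error for **every** $K$, up to a factor $O(\log^4 n)$ that does not depend on the size of the signal. The answer is the sum of an entropy term, which also governs smoothing, and a new quantity, the *jump energy* of $K$, which is the price of forecasting. The proof combines a probabilistic form of order shattering with Pisier's inequality. We also give a polynomial-time policy that is minimax up to logarithmic factors on the $\ell_1$ ball of **every** dictionary and adapts to its unknown radius. This covers total variation on every connected graph, where the price of forecasting is set by the minimum cut.

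## 1 Introduction

The minimax risk of smoothing a noisy sequence is understood for every bounded convex class: it is determined by metric entropy (Yang and Barron, 1999; Neykov, 2023). A forecaster has less information than a smoother, since it must estimate each entry from the earlier observations alone.

Baby and Wang (2019) showed that this restriction has a cost. If the sequence has total variation at most $C_n$ and first entry at most $U$ in magnitude, the optimal cumulative error is, up to logarithms,

$$n^{1/3}C_n^{2/3}\sigma^{4/3}+\sigma^2+U^2+C_n^2 .$$

The last two terms are absent in smoothing. They found similar terms for Sobolev and Hölder balls, and attained all these rates by converting a wavelet smoother into a forecaster.

Two general questions follow. For an arbitrary notion of regularity, how much harder is forecasting than smoothing? Can the optimal rate be attained efficiently when there is no wavelet structure? We answer the first for all norm balls, and the second for all $\ell_1$ balls over explicit dictionaries.

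### 1.1 Problem Setup

> 1. The player declares a forecaster, and an adversary chooses $\theta\in K\subset\mathbb R^n$.
> 2. For $t=1,\dots,n$, the player predicts $x_t=x_t(y_1,\dots,y_{t-1})$ and then sees $y_t=\theta_t+z_t$.
> 3. The risk, or dynamic regret, is $\mathbb E\|x-\theta\|^2$.

Let $F(K)$ be the minimax risk of this game. Let $S(K)$ be the minimax risk of smoothing, in which $x$ may depend on all of $y$.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_K$ for the gauge of $K$, and $R_K=\max_{\theta\in K}\|\theta\|$. The least number of Euclidean balls of radius $r$ that cover $K$ is $\mathcal N(K,r)$. Also $v_{<t}=(v_1,\dots,v_{t-1})$. The symbols $\lesssim$ and $\asymp$ hide only universal constants.

### 1.2 Assumptions

- **(A1)** The horizon $n$ and the noise level $\sigma>0$ are known.
- **(A2)** The $z_t$ are independent, and $\mathbb E e^{az_t}\le e^{a^2\sigma^2/2}$ for all real $a$.
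- **(A3)** $K$ is compact and convex, and $K=-K\ne\{0\}$.

Minimax risks are taken over all noise laws satisfying (A2). The lower bounds use Gaussian noise only. We assume nothing about the size of $\theta$ relative to $\sigma$.

### 1.3 Our Results

The first of our two quantities is the classical entropy term

$$H(K)=\inf_{r>0}\{r^2+\sigma^2\log\mathcal N(K,r)\}.$$

For the second, call $v\in\mathbb R^n$ a **jump at time $t$** if

$$\|v_{<t}\|\le\min\{\sigma,\;v_t/2\}.$$

The past of a jump is hidden by the noise, and its future is unrestricted. The zero vector is allowed. With independent fair signs $\epsilon_t$, define the **jump energy**

$$J(K)=\sup\Big\{\sum_{t=1}^n (v^t_t)^2:\ v^t\text{ is a jump at time }t,\quad \mathbb E\Big\|\sum_t\epsilon_tv^t\Big\|_K^2\le1\Big\}.$$

Both $H$ and $J$ are monotone in $K$ and at most $R_K^2$. Both grow by at most a factor $a^2$ when $K$ is dilated by $a\ge1$. We prove the following.

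- For every $K$ (Theorem 1 and Proposition 2),
$$\boxed{\,H(K)+J(K)\ \lesssim\ F(K)\ \lesssim\ H(K)\log(en)+J(K)\log^4(en).\,}$$
- Up to logarithms, $F(K)=S(K)+J(K)$. So forecasting is harder than smoothing precisely when the jump energy exceeds the smoothing risk (Corollary 1).
- On the $\ell_1$ ball of any dictionary, a polynomial-time policy attains the minimax rate up to logarithms without knowing the radius (Theorem 2).
- For total variation on a graph with edge connectivity $\lambda$, we have $J\asymp U^2+C_n^2/\lambda^2$, and the minimax rate is attained in polynomial time (Corollary 2).

## 2 Related Work

**Nonparametric regression.** Neykov (2023) characterizes $S(K)$ for bounded convex sets. Zhang (2013) gives an efficient, nearly minimax smoother for $\ell_1$ balls under any design. The second stage of our policy borrows his split into a subspace and a small remainder. Mourtada (2023) characterizes sequential Gaussian *density* prediction over general sets, where the minimax redundancy has order $H/\sigma^2$. That problem does not depend on the order of the coordinates, so nothing like $J$ appears in it.

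**Dynamic regret.** The results of Baby and Wang (2019) have been extended to higher-order variation (Baby and Wang, 2020) and to exp-concave losses (Baby and Wang, 2021; Zhang, Zhao and Sugiyama, 2025). Recent work gives efficient proper learners, all orders of variation, and the optimal dependence on dimension (Wang et al., 2026; Wang, Zhao and Zhou, 2026; Li et al., 2026). Each of these treats a particular measure of regularity, defined by differences along the time axis.

**Online regression with general classes.** Rakhlin and Sridharan (2014) and Raman, Xie and Zhou (2025) treat general classes with bounded adversarial responses. Gerchinovitz and Yu (2011) treat $\ell_1$ balls. In our model, such bounds have the range of the data in place of $\sigma$. For total variation with $C_n\ge\max(U,\sigma)$, that gives $n^{1/3}C_n^2$, which can exceed the true rate polynomially. Attias et al. (2023) characterize noiseless online regression through adaptive trees. Foster et al. (2024) study offline-to-online conversion when the learner sees only the outputs of an offline estimator. We know of no earlier characterization of $F(K)$ for general norm balls.

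**Tools.** Lemma 4 adapts the counting argument of Pajor (1985), in the ordered form of Anstee, Rónyai and Sali (2002), to probability measures. The policy combines several known devices:

- exponential costs from online admission control (Awerbuch, Azar and Plotkin, 1993);
- a variant of the scale-invariant learner of Kotłowski (2017);
- weighted majority and sample compression (Littlestone and Warmuth, 1994, 1986);
- the intersection rule of Lepski (1990).

## 3 Main results

### 3.1 When linear forecasters suffice

Linear forecasters are suboptimal on total variation balls (Baby and Wang, 2019). The next proposition identifies the geometry that allows this. It is a causal version of arguments of Donoho, Liu and MacGibbon (1990) and Juditsky and Nemirovski (2018).

Let $\mathrm{Kal}(\Sigma)=\sum_t\operatorname{Var}(\theta_t\mid y_{<t})$ for $\theta\sim N(0,\Sigma)$ and Gaussian noise. Let $T_2$ be the type-2 constant of $K$. This is the least number such that $\mathbb E\|\sum_jg_j\theta^j\|_K^2\le T_2^2\sum_j\|\theta^j\|_K^2$ for all vectors $\theta^j$ and independent standard normal $g_j$.

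**Proposition 1.** *The minimax risk among linear forecasters equals $\max\mathrm{Kal}(\Sigma)$ over $\Sigma\in\operatorname{conv}\{\theta\theta^\top:\theta\in K\}$. It is at most $48T_2^2F(K)$.*

*Proof.* The worst-case risk of a strictly lower triangular matrix $A$ is the maximum of $\operatorname{tr}((I-A)\Sigma(I-A)^\top)+\sigma^2\|A\|_F^2$ over these $\Sigma$. Exchanging minimum and maximum gives the formula.

For any such $\Sigma$, a vector $\theta\sim N(0,\Sigma/(4T_2^2))$ lies in $K$ with probability at least $3/4$. Its conditional variances $s_t^2=\operatorname{Var}(\theta_t\mid y_{<t})$ are deterministic and sum to at least $\mathrm{Kal}(\Sigma)/(4T_2^2)$. Every forecaster has $|x_t-\theta_t|\ge s_t/2$ with probability at least $0.6$. Hence $\mathbb E[(x_t-\theta_t)^2;\,\theta\in K]\ge s_t^2/12$. ∎

The type-2 constant of an $\ell_1$ ball can be polynomially large, so in general we need a nonlinear policy.

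### 3.2 Policy

Our forecasters have two stages. The first produces an **envelope**: intervals $[c_t-B,c_t+B]$, with $c_t$ a function of $y_{<t}$ and $B$ equal to $\sigma$ up to logarithms. Its quality is measured by the overshoot

$$\Delta=\mathbb E\sum_t(|y_t-c_t|-B)_+^2 .$$

Let $\Pi_t$ be the projection onto the $t$-th interval, and let $\tilde y_t=\Pi_ty_t$. The second stage takes experts $f^j_t$ with values in that interval and predicts

$$x_t=\frac{\sum_j\omega_t^jf_t^j}{\sum_j\omega_t^j},\qquad \omega_t^j=\exp\Big(-\frac1{8B^2}\sum_{s<t}(f_s^j-\tilde y_s)^2\Big).\tag{1}$$

The first stage will cost $J$ and the second will cost $H$. For general $K$, the envelope comes from a minimax theorem and the experts from a cover of $K$.

We now make both stages explicit for dilates of $K_A=\operatorname{conv}\{\pm a_1,\dots,\pm a_N\}$, where the atoms $a_i\in\mathbb R^n$ satisfy $\|a_i\|\le1$. The policy receives a crude bound $R\ge\sigma$ on the radius. We use the following notation.

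- $L=\log(8nNR/\sigma)$, $\Gamma=C_0L^{3/2}$ and $B=4\Gamma\sigma$, where $C_0$ is a large universal constant.
- The *scales* are $\tau=2\sigma,4\sigma,\dots\le16R$. The *budgets* are $k=1,2,4,\dots\le2n$. The *radii* are $\rho=\sigma,2\sigma,4\sigma,\dots\le2R$. All three grids are dyadic.
- A prediction *misses* at scale $\tau$ if it differs from $y_t$ by more than $\Gamma\tau$.
- The *filters* at time $t$ and scale $\tau$ form the set $\mathcal L_t=\{e_t-h:\operatorname{supp}h\subset[t-1],\ \|h\|\le\tau/\sigma\}$.
- A *bettor* with parameter $\alpha$ has a state $(X,V)$, initially $(0,0)$. On a feature $g$ it bets
$$b=\alpha\sinh\frac{X}{\sqrt{V+g^2}}\,\sinh\frac{g}{\sqrt{V+g^2}},$$
where $0/0=0$. An update with $\xi\in[-1,1]$ changes the state to $(X+\xi g,V+g^2)$.

> **Tracker$(\tau,k,\rho)$.** Set $D=8k\tau/\rho$ and $u=0\in\mathbb R^n$. Start $N$ bettors with $\alpha=\tau/N$ and states $(X_i,V_i)$. In round $t$:
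>
> 1. Search deterministically for $\ell\in\mathcal L_t$ with
> $$\operatorname{cost}(\ell):=\frac1N\sum_ie^{V_i/D^2}\big(e^{\langle\ell,a_i\rangle^2/D^2}-1\big)\le\frac1k .$$
> The search must succeed if some filter has cost at most $1/(2k)$.
> 2. If the search fails, or $k$ updates have already been made, *pass*: predict $0$ and end the round.
> 3. Give bettor $i$ the feature $\langle\ell,a_i\rangle$ and receive its bet $b_i$. Predict
> $$p_t=\langle e_t-\ell,y\rangle+\frac{\sigma^2}{\tau}\langle\ell,u\rangle+\sum_ib_i .$$
> 4. If $p_t$ misses, *update*: with $\xi=\operatorname{sign}(y_t-p_t)$, add $\xi\ell$ to $u$ and update every bettor.

The vector $e_t-\ell$ is supported on $[t-1]$, so $p_t$ uses only past observations.

To define the experts, select atoms greedily, each time taking one farthest from the span of those already selected. For $0\le j\le\operatorname{rank}(a_1,\dots,a_N)$, let $P_j$ be the projection onto the span of the first $j$. Let $W^j$ be the inverse of the lower triangular Cholesky factor of $I+(2R/\sigma)^2P_j$.

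> **FENCE (Filtered ENvelope with Clipped Experts).** Run all trackers from round 1. In round $t$:
>
> 1. At each scale $\tau$, form a prediction $c_t^\tau$.
>    - Up to and including its first miss, $c^\tau_t=\langle e_t-\ell,y\rangle$, where $\ell$ minimizes $\max_i|\langle\ell,a_i\rangle|$ over $\mathcal L_t$ to within $\sigma/R$.
>    - Afterwards, $c_t^\tau$ is a weighted median of the trackers at scale $\tau$. A tracker with $m$ past misses has weight $2^{-m}$.
> 2. Take the least scale $\tau_*$ for which the intervals $[c_t^\tau-\Gamma\tau,c_t^\tau+\Gamma\tau]$, $\tau\ge\tau_*$, have a common point. Project such a point onto $[-R,R]$ to obtain $c_t$.
> 3. Expert $j$ has its own $N$ bettors, with $\alpha=\sigma/(nN)$ and features $(W^ja_i)_t$. It predicts
> $$f_t^j=\Pi_t\Big(o_t^j+\sum_ib_i\Big),\qquad o^j_t=(1-W^j_{tt})c_t-\sum_{s<t}W^j_{ts}y_s .$$
> 4. Predict by (1) and observe $y_t$. Update the bettors of expert $j$ with $\xi=(\tilde y_t-f_t^j)/(2B)$.

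### 3.3 Dynamic regret

**Theorem 1.** *Under (A1)–(A3),*
$$F(K)\lesssim H(K)\log(en)+J(K)\log^4(en).$$

*Proof sketch.* By minimax duality, it suffices to build an envelope for each prior, and we center it at the conditional median. Suppose the median often errs by $\gamma$, possibly at random times. A counting argument gives a *fixed* set of times and a change of measure under which the sequence makes a fair move of size $\gamma$ at each of them. Correlating $\theta$ with the signs of these moves gives deterministic vectors. The change of measure has bounded density, so subgaussianity forces their pasts to be small. Pisier's inequality bounds their signed sum in $\|\cdot\|_K$. After rescaling, they are admissible in the definition of $J$. Appendix B has the full proof.

**Theorem 2.** *For every dictionary, every $0<\rho\le R$ and every $\theta\in\rho K_A$, FENCE satisfies*
$$\mathbb E\|x-\theta\|^2\lesssim L^4\big(H(\rho K_A)+\sigma^2\big)+L^5J(\rho K_A)\lesssim L^5\big(F(\rho K_A)+\sigma^2\big).$$

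*Proof sketch.* Consider a tracker with $k\ge J/\tau^2$. By convex duality, any $16k$ rounds include one with a cheap filter, so it seldom passes. Its filters depend on the data only through a few update times, so they cannot overfit the noise, and it seldom updates. Thus scale $\tau$ has about $J/\tau^2$ misses. Appendix C has the full proof.

**Remark 1 (Adaptivity).** FENCE does not know $\rho$, and the bound $R$ enters only through a logarithm. No incoherence or restricted eigenvalue condition is imposed on the dictionary.

### 3.4 A lower bound on the minimax regret

**Proposition 2.** *For every $K$, $F(K)\gtrsim H(K)+J(K)$.*

**Corollary 1 (The price of forecasting).** *For every $K$,*
$$S(K)+J(K)\lesssim F(K)\lesssim S(K)\log(en)\log(2+R_K/\sigma)+J(K)\log^4(en).$$

Both are proved in Appendix D.

**Remark 2 (The price depends on the noise).** For total variation, the extra term $U^2+C_n^2$ is the order of the noiseless forecasting risk. One might guess that this is always the price, but it is not. Let $n=2m$, $M\ge2$, and $K=\{(a,Ma):a\in[-\sigma,\sigma]^m\}$. The smoothing risk and the noiseless forecasting risk are both at most $n\sigma^2$. The jumps $\sigma(e_i+Me_{m+i})$ give $J(K)\ge mM^2\sigma^2$, which is arbitrarily larger.

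### 3.5 Particular classes

**Total variation, Sobolev and Hölder balls.** Let $K$ be defined by $|\theta_1|\le U$ and $\|(\theta_t-\theta_{t-1})_{t\ge2}\|_p\le C_n$, with $n\ge2$. Then

$$J(K)\asymp U^2+C_n^2\,n^{(1-2/p)_+}.$$

Indeed, a jump at $t\ge2$ has $v_t-v_{t-1}\ge v_t/2$. By Jensen's inequality, every admissible family has $v^1_1\le U$ and $\|(v_t^t)_{t\ge2}\|_p\le2C_n$. Step sequences give the converse. For $p=1,2,\infty$, these are the extra terms found by Baby and Wang (2019).

**Total variation on graphs.** Let $G$ be a connected graph on $[n]$, $n\ge2$, whose vertices are revealed in the order of their labels. Put $\mathrm{TV}_G(\theta)=\sum_{\{s,t\}\in E}|\theta_s-\theta_t|$ and $K_G=\{\theta:|\theta_1|\le U,\ \mathrm{TV}_G(\theta)\le C_n\}$.

**Corollary 2.** *If a minimum cut of $G$ has $\lambda$ edges, then*
$$\max\{U^2,C_n^2/\lambda^2\}\le J(K_G)\le U^2+8C_n^2/\lambda^2 .$$
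*Given $G$, $U$ and $C_n$, a polynomial-time forecaster has risk $\tilde O(F(K_G)+\sigma^2)$ on $K_G$. Here $\tilde O$ hides powers of $\log(n+(U+C_n)/\sigma)$.*

In particular, the order of the vertices after the first affects the minimax risk only by logarithmic factors. The proof is in Appendix E.

### 3.6 Computation

FENCE uses $\operatorname{poly}(n,N,L)$ arithmetic operations and evaluations of elementary functions. It runs $O(L^3)$ trackers and at most $n+1$ experts.

For a tracker's search, minimize the convex function $\log\frac1N\sum_i\exp((V_i+\langle\ell,a_i\rangle^2)/D^2)$ over the ball $\mathcal L_t$, to accuracy $1/(6k)$. This accuracy suffices by (5) below. The radius and Lipschitz constant are $e^{O(L)}$, so the ellipsoid method applies. It also applies to step 1 of FENCE.

## 4 Concluding Discussion

On every norm ball, forecasting costs the entropy term plus the jump energy, up to logarithms. A nearly optimal adversary for the second cost is simple: it fixes a family of jumps in advance and gives them independent random signs. On $\ell_1$ balls over dictionaries, the resulting rate is attained efficiently and adaptively.

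The forecaster for general $K$ is not claimed to be efficient. The bounds hold in expectation, and the logarithmic powers have not been optimized. Asymmetric classes and forecasts several steps ahead are not covered.

## References

- Anstee, Rónyai, Sali (2002). Shattering news. *Graphs and Combinatorics*.
- Attias, Hanneke, Kalavasis, Karbasi, Velegkas (2023). Optimal learners for realizable regression. *NeurIPS*.
- Awerbuch, Azar, Plotkin (1993). Throughput-competitive on-line routing. *FOCS*.
- Baby, Wang (2019). Online forecasting of total-variation-bounded sequences. arXiv:1906.03364.
- Baby, Wang (2020). Adaptive online estimation of piecewise polynomial trends. *NeurIPS*.
- Baby, Wang (2021). Optimal dynamic regret in exp-concave online learning. *COLT*.
- Cesa-Bianchi, Lugosi (2006). *Prediction, Learning, and Games*.
- Donoho, Liu, MacGibbon (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.*
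- Fan (1953). Minimax theorems. *PNAS*.
- Foster, Han, Qian, Rakhlin (2024). Online estimation via offline estimation. arXiv:2404.10122.
- Gerchinovitz, Yu (2011). Adaptive and optimal online linear regression on $\ell^1$-balls. arXiv:1105.4042.
- Harrelson, Hildrum, Rao (2003). A polynomial-time tree decomposition to minimize congestion. *SPAA*.
- Juditsky, Nemirovski (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.*
- Kotłowski (2017). Scale-invariant unconstrained online learning. *ALT*.
- Lepski (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*
- Li et al. (2026). Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187.
- Littlestone, Warmuth (1986). Relating data compression and learnability. Technical report.
- Littlestone, Warmuth (1994). The weighted majority algorithm. *Inform. Comput.*
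- Mourtada (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
- Neykov (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory*.
- Pajor (1985). *Sous-espaces $\ell_1^n$ des espaces de Banach*.
- Pisier (1980). Un théorème sur les opérateurs linéaires entre espaces de Banach qui se factorisent par un espace de Hilbert. *Ann. Sci. ENS*.
- Räcke (2002). Minimizing congestion in general networks. *FOCS*.
- Rakhlin, Sridharan (2014). Online non-parametric regression. *COLT*.
- Raman, Xie, Zhou (2025). Transductive and learning-augmented online regression. arXiv:2510.03917.
- Wang, Yang, Yang, Jiang, Wan, Zhang (2026). From switching to dynamic regret. arXiv:2609.20968.
- Wang, Zhao, Zhou (2026). On the relation between interval regret and dynamic regret. arXiv:2609.34423.
- Yang, Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*
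- Zhang (2013). Nearly optimal minimax estimator for high-dimensional sparse linear regression. *Ann. Statist.*
- Zhang, Zhao, Sugiyama (2025). Non-stationary online learning for curved losses. arXiv:2506.10616.

## A Proof of useful lemmas

**Lemma 1.** *Run (1) with $M$ experts. Suppose some expert $f$ and some square-integrable sequence $\theta'_t=\theta'_t(y_{<t})$ always satisfy $\|f-\tilde y\|^2\le\|\theta'-\tilde y\|^2+Z$, for a constant $Z$. Then*
$$\mathbb E\|x-\theta\|^2\le4\,\mathbb E\|\theta'-\theta\|^2+6\Delta+2Z+16B^2\log M.$$

*Proof.* Squared loss on an interval of length $2B$ is $1/(8B^2)$-exp-concave. The exponential weights bound (Cesa-Bianchi and Lugosi, 2006, §3.3) therefore gives

$$\|x-\tilde y\|^2\le\|\theta'-\tilde y\|^2+Z+8B^2\log M.$$

Let $\nu_t=\mathbb E[\tilde y_t\mid y_{<t}]$. Taking expectations and cancelling conditional variances gives the same inequality in expectation, with $\nu$ in place of $\tilde y$. Since $\nu_t-\theta_t=\mathbb E[\tilde y_t-y_t\mid y_{<t}]$, we have $\mathbb E\|\nu-\theta\|^2\le\Delta$. Apply $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ twice. ∎

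**Lemma 2.** *If $|\theta_t|\le R$ and $c$ is the projection of $m$ onto $[-R,R]$, then $|y_t-c|\le\max\{|y_t-m|,|z_t|\}$. If $B\ge2\sigma\sqrt{\log(en)}$, then $\mathbb E\sum_t(|z_t|-B)_+^2\le\sigma^2$.*

*Proof.* By symmetry, suppose $m>R$. If $y_t\le R$, then $|y_t-c|\le|y_t-m|$. Otherwise $0<y_t-c\le z_t$. For the second claim, integrating the subgaussian tail bounds the sum by $4n\sigma^2e^{-B^2/(2\sigma^2)}$. ∎

**Lemma 3.** *After $m\ge1$ updates, a bettor satisfies, for every real $w$,*
$$wX-\sum_{\rm updates}\xi b\le4m\alpha+|w|\sqrt V\log\big(1+2|w|\sqrt V/\alpha\big).$$

*Proof.* Use the potential $\alpha\cosh\zeta$, where $\zeta=X/\sqrt V$. Consider an update and put $q=g^2/(V+g^2)$. By convexity in $\xi$, the new potential is at most

$$\xi b+\alpha\cosh(\zeta\sqrt{1-q})\cosh\sqrt q .$$

The function $s\mapsto\log\cosh\sqrt s$ is concave. Hence the logarithm of the product of hyperbolic cosines is at most $\log\cosh\zeta+\frac q2(1-\zeta\tanh\zeta)$. For $|\zeta|\ge2$ the product is thus at most $\cosh\zeta$. For $|\zeta|<2$ it is at most $\cosh\zeta\cosh1\le\cosh\zeta+3$.

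After $m$ updates, therefore, $\sum\xi b\ge\alpha\cosh\zeta-4m\alpha$. With $A=|w|\sqrt V$, the function $A|\zeta|-\alpha\cosh\zeta$ is maximized where $\sinh|\zeta|=A/\alpha$. Its maximum is at most $A\log(1+2A/\alpha)$. ∎

Summing over $N$ bettors gives the form we use. If $\sum_i|w_i|\sqrt{V_i}\le A$, then

$$\sum_iw_iX_i-\sum_{\rm updates}\xi\sum_ib_i\le4mN\alpha+A\log(1+2A/\alpha).\tag{2}$$

## B Proof of Theorem 1

We use two published results.

*Pisier's inequality (1980).* There is $\kappa\lesssim\log(en)$ such that, in every normed space of dimension at most $n$, every function $f$ of finitely many independent fair signs satisfies
$$\mathbb E\Big\|\sum_t\epsilon_t\,\mathbb E[\epsilon_tf]\Big\|^2\le\kappa^2\,\mathbb E\|f\|^2$$
in the norm of that space. We take $\kappa\ge10\log(en)$.

*Fan's minimax theorem (1953).* Suppose a real payoff is convex and continuous on a compact convex set in its first argument, and concave on a convex set in its second. Then $\min\sup=\sup\min$.

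### B.1 From random times to fixed times

**Lemma 4.** *Let $Y=(Y_1,\dots,Y_n)$ take countably many values under a law $P$. Let $\epsilon_t\in\{-1,0,1\}$ be a function of $Y_{\le t}$, with $P(\epsilon_t=-1\mid Y_{<t})\ge1/2$. There are numbers $\mu(T)\in[0,1]$, for $T\subset[n]$, with the following properties.*

1. *If $\mu(T)>0$, there is a law $Q$ with $dQ/dP\le1/\mu(T)$ under which, for each $t\in T$, $\epsilon_t$ is a fair sign conditionally on $Y_{<t}$.*
2. $\mathbb E\,2^{\#\{t:\,\epsilon_t=1\}/2}\le\sum_T\sqrt{\mu(T)}$.

*Proof.* Write $\mathbb E_t$ for expectation given $Y_{\le t}$. For each $T$, set $\mu_n^T=1$ and define backwards

$$a^{\pm}_t=\mathbb E_{t-1}[\mu_t^T\mathbf 1\{\epsilon_t=\pm1\}],\qquad
\mu_{t-1}^T=\begin{cases}\mathbb E_{t-1}\mu_t^T,&t\notin T,\\ 2\min(a_t^+,a_t^-),&t\in T.\end{cases}$$

These variables lie in $[0,1]$, and $\mu^T_t$ depends on $T$ only through $T\cap(t,n]$. Put $\mu(T)=\mu_0^T$.

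For part 1, define $Q$ by successive conditional likelihood ratios. For $t\notin T$, use $\mu_t^T/\mu_{t-1}^T$. For $t\in T$, use $\mu_t^T/(2a_t^\pm)$ on $\{\epsilon_t=\pm1\}$ and zero on $\{\epsilon_t=0\}$. By induction, the denominators are positive on histories of positive $Q$-probability. Each ratio has conditional mean one and is at most $\mu_t^T/\mu_{t-1}^T$. The product is therefore at most $1/\mu(T)$, and the signs in $T$ are fair.

For part 2, fix $T\subset(t,n]$. We claim that

$$\mathbb E_{t-1}\Big[2^{\mathbf 1\{\epsilon_t=1\}/2}\sqrt{\mu_t^T}\Big]\le\sqrt{\mathbb E_{t-1}\mu_t^T}+\sqrt{2\min(a_t^+,a_t^-)}=\sqrt{\mu_{t-1}^T}+\sqrt{\mu_{t-1}^{T\cup\{t\}}}.$$

There are two cases, and both use Cauchy–Schwarz.

- If $a_t^+\le a_t^-$, the event $\{\epsilon_t=1\}$ contributes at most $\sqrt{2a_t^+}$. Its complement contributes at most $\sqrt{\mathbb E_{t-1}\mu^T_t}$.
- If $a_t^-<a_t^+$, the event $\{\epsilon_t=-1\}$ contributes at most $\sqrt{a_t^-}$. Its complement has conditional probability at most $1/2$, so it contributes at most $\sqrt2\cdot\sqrt{\tfrac12\mathbb E_{t-1}\mu^T_t}$.

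Summing the claim over $T$ shows that $2^{\#\{s\le t:\,\epsilon_s=1\}/2}\sum_{T\subset(t,n]}\sqrt{\mu_t^T}$ is a supermartingale. Compare $t=n$ with $t=0$. ∎

### B.2 From fair signs to jumps

Write $J=J(K)$ and set $B=60\sigma\sqrt{\log(en)}$. Let $\mathcal P$ be the set of joint laws of $(\theta,z)$ with $\theta\in K$ and $\mathbb Ee^{\langle a,z\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a\in\mathbb R^n$. It is convex and contains every instance of our model.

Fix $P\in\mathcal P$. Let $Y$ be $y$ with each coordinate rounded to a nearest multiple of $\sigma/\sqrt n$, so that $\|Y-y\|\le\sigma/2$. Let $m_t$ be a conditional median of $Y_t$ given $Y_{<t}$. Fix $\gamma\ge B$ and apply Lemma 4 with

$$\epsilon_t=\mathbf 1\{Y_t\ge m_t+\gamma\}-\mathbf 1\{Y_t\le m_t\}.$$

**Lemma 5.** *If $|T|=k>18\kappa^2J/\gamma^2$, then*
$$\sqrt{\mu(T)}\le(en)^{-2k}\,\eta_\gamma,\qquad\text{where }\ \eta_\gamma=\exp\Big(-\frac{\gamma^2}{1152(\sigma^2+J)}\Big).$$

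*Proof.* We may assume $\mu(T)=e^{-ks}>0$. Take $Q$ from Lemma 4. Under $Q$, the signs $\epsilon=(\epsilon_t)_{t\in T}$ are independent and fair. For $t\in T$, define

$$v^t=\mathbb E_Q[\epsilon_t\theta],\qquad u^t=\mathbb E_Q[\epsilon_t(Y-\theta)].$$

Since $\epsilon_t$ is fair given $Y_{<t}$,

$$(v^t+u^t)_{<t}=0,\qquad(v^t+u^t)_t\ge\gamma/2.\tag{3}$$

The function $\mathbb E_Q[\theta\mid\epsilon]$ takes values in $K$. Pisier's inequality gives

$$\mathbb E\Big\|\sum_{t\in T}\epsilon_tv^t\Big\|_K^2\le\kappa^2.\tag{4}$$

By Jensen's inequality, (4) also holds for the sum over any subset of $T$.

Next we bound the $u^t$. Each conditional law $Q(\cdot\mid\epsilon)$ has density at most $2^ke^{ks}$ with respect to $P$. For every $a$, therefore,

$$\langle a,\mathbb E_Q[z\mid\epsilon]\rangle\le\log\mathbb E_Q[e^{\langle a,z\rangle}\mid\epsilon]\le k(s+\log2)+\sigma^2\|a\|^2/2 .$$

Optimizing over $a$ gives $\|\mathbb E_Q[z\mid\epsilon]\|^2\le2\sigma^2k(s+\log2)$. Including the rounding error, $\|\mathbb E_Q[Y-\theta\mid\epsilon]\|^2\le4\sigma^2k(s+1)$. Bessel's inequality now gives $\sum_{t\in T}\|u^t\|^2\le4\sigma^2k(s+1)$.

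Put $r^2=8(s+1)$. At least $k/2$ of the times $t\in T$ have $\|u^t\|\le\sigma r$. There are two cases.

- If $\sigma r>\gamma/6$, then $r^2>\gamma^2/(36\sigma^2)\ge100\log(en)$.
- If $\sigma r\le\gamma/6$, then at those times (3) gives $\|v^t_{<t}\|\le\sigma r$ and $v_t^t\ge\gamma/3\ge2\sigma r$. The corresponding vectors $v^t/\max(\kappa,r)$ are jumps, and by (4) they are admissible in the definition of $J$. So $J\ge k\gamma^2/(18\max(\kappa,r)^2)$. The hypothesis on $k$ forces $r>\kappa$, and then $r^2\ge\gamma^2/(18J)$.

In both cases $r^2\ge\max\{100\log(en),\ \gamma^2/(36(\sigma^2+J))\}$. Hence

$$s=\frac{r^2}8-1\ge4\log(en)+\frac{\gamma^2}{576(\sigma^2+J)},$$

and the lemma follows from $\sqrt{\mu(T)}=e^{-ks/2}$. ∎

### B.3 The envelope

Let $d=\lfloor18\kappa^2J/\gamma^2\rfloor$. There are at most $(n+1)^d$ sets of size at most $d$, and at most $n^k$ sets of size $k$. Lemmas 4 and 5 give

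$$\mathbb E\,2^{\#\{t:\,Y_t\ge m_t+\gamma\}/2}\le(n+1)^d+\eta_\gamma .$$

The same argument applied to $(-\theta,-z,-Y,-m)$ handles downward deviations. Let $N_\gamma=\#\{t:|Y_t-m_t|\ge\gamma\}$. By Jensen's inequality,

$$\mathbb EN_\gamma\lesssim\lfloor18\kappa^2J/\gamma^2\rfloor\log(n+1)+\eta_\gamma .$$

Now $\sum_t(|Y_t-m_t|-B)_+^2\le4\sum_\gamma\gamma^2N_\gamma$, where $\gamma$ ranges over $B,2B,4B,\dots$. We bound the expectation in three parts.

- Values with $\gamma^2\le J/n$ contribute $O(J)$, because $N_\gamma\le n$.
- Among the other values, only $O(\log(en))$ have a nonzero floor. Each floor term contributes $O(\kappa^2J\log(en))$.
- The terms $\gamma^2\eta_\gamma$ sum to $O(\sigma^2+J)$.

Let $c_t$ be the projection of $m_t$ onto $[-R_K,R_K]$. By Lemma 2 and $\|Y-y\|\le\sigma/2$, its overshoot under $P$ is $O(J\log^4(en)+\sigma^2)$.

This envelope depends on $P$. To remove the dependence, consider all maps from rounded histories to $[-R_K,R_K]$. They form a countable product of intervals, which is compact, convex and metrizable. The overshoot is convex in the map, and continuous by dominated convergence. It is affine in $P$. Fan's theorem gives a single envelope with

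$$\Delta\lesssim J\log^4(en)+\sigma^2\qquad\text{for all }P\in\mathcal P.$$

### B.4 Completing the proof

Take an $r$-cover $\{\theta^j\}$ of $K$ and the experts $f_t^j=\Pi_t\theta_t^j$. Projection does not increase the distance to $\tilde y_t$. So Lemma 1 applies with $Z=0$ and $\theta'$ a center nearest to $\theta$. Optimizing over $r$,

$$F(K)\lesssim H(K)\log(en)+J\log^4(en)+\sigma^2 .$$

Predicting zero shows $F(K)\le R_K^2$, so the last term may be replaced by $\min(\sigma^2,R_K^2)$. This is $O(H(K))$, because $\mathcal N(K,r)\ge2$ for $r<R_K$. ∎

## C Proof of Theorem 2

Round $\rho$ up to the grid of radii. This at most doubles it or makes it equal to $\sigma$, so the claimed bound changes by a constant factor. Write $J=J(\rho K_A)$, $H=H(\rho K_A)$, and $\theta=\sum_iw_ia_i$ with $\sum_i|w_i|\le\rho$.

### C.1 Small jump energy gives good filters

**Lemma 6.** *Fix a scale $\tau$ and a nonempty set $T\subset[n]$ with $|T|\ge16J/\tau^2$. There are $T'\subset T$ with $|T'|\ge|T|/2$ and filters $\ell_t\in\mathcal L_t$ such that*
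$$\max_i\sum_{t\in T'}\langle\ell_t,a_i\rangle^2\le\Big(\frac{|T|\tau}{2\rho}\Big)^2 .$$

*Proof.* Consider the following game. The minimizer chooses $\hat\ell_t=\lambda_t\ell_t$ for $t\in T$, with $\lambda_t\in[0,1]$ and $\ell_t\in\mathcal L_t$. Such vectors form a compact convex set, and $\lambda_t$ is the $t$-th coordinate of $\hat\ell_t$. The maximizer chooses numbers $q_{it}$ with $\sum_i(\sum_tq_{it}^2)^{1/2}\le\rho$. With $v^t=\sum_iq_{it}a_i$, the payoff is

$$\sum_{t\in T}\big[\langle\hat\ell_t,v^t\rangle+\tau(1-\lambda_t)\big].$$

It is affine in each player's choice. For fixed $q$, its minimum is

$$\sum_{t\in T}\min\Big\{\tau,\ v_t^t-\frac\tau\sigma\|v_{<t}^t\|\Big\}.$$

Replace $v^t$ by zero if its term is not positive. Otherwise multiply it by $\min(1,\tau/v_t^t)$. Since $\tau\ge2\sigma$, each resulting vector is a jump at time $t$, and its $t$-th coordinate is at least the corresponding term. The coefficients have only shrunk, so Minkowski's inequality gives $\mathbb E\|\sum_t\epsilon_tv^t\|_{\rho K_A}^2\le1$. By Cauchy–Schwarz, the minimum is at most $\sqrt{|T|J}\le|T|\tau/4$.

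By the minimax theorem, the minimizer has a choice with

$$\rho\max_i\Big(\sum_{t\in T}\lambda_t^2\langle\ell_t,a_i\rangle^2\Big)^{1/2}+\tau\sum_{t\in T}(1-\lambda_t)\le\frac{|T|\tau}4 .$$

Take $T'=\{t:\lambda_t\ge1/2\}$. ∎

### C.2 A single tracker

**Lemma 7.** *If $k\ge J/\tau^2$, then with probability at least $1-e^{-10L}$, Tracker$(\tau,k,\rho)$ misses at most $17k$ times.*

*Proof.* There are at most $k$ updates, and each raises the following average by at most $1/k$. So at all times

$$\frac1N\sum_ie^{V_i/D^2}\le2,\qquad\text{and hence}\qquad V_i\le D^2\log(2N).\tag{5}$$

*The search fails fewer than $16k$ times.* Otherwise, apply Lemma 6 to $16k$ rounds in which it fails. We obtain at least $8k$ of these rounds and filters with $\sum_t\langle\ell_t,a_i\rangle^2\le D^2$ for every $i$. The $V_i$ never decrease, and $e^s-1\le(e-1)s$ on $[0,1]$. By (5), the costs of these filters in their own rounds sum to at most $2(e-1)<4$. But each cost exceeds $1/(2k)$, which is a contradiction.

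*With high probability there are fewer than $k$ updates.* Suppose there are $k$, with filters $\ell_t$ and signs $\xi_t$, and let $u=\sum\xi_t\ell_t$ be the final state. Summing the signed errors and expanding $\|u\|^2$ gives

$$k\Gamma\tau<\sum\xi_t(y_t-p_t)=\Big[\sum_iw_iX_i-\sum\xi_t\sum_ib_i\Big]+\Big[\langle u,z\rangle-\frac{\sigma^2}{2\tau}\|u\|^2\Big]+\frac{\sigma^2}{2\tau}\sum\|\ell_t\|^2 .$$

The last term is at most $k\tau$, since $\|\ell_t\|^2\le2\tau^2/\sigma^2$. By (5), inequality (2) applies with $A=\rho D\sqrt{\log(2N)}=8k\tau\sqrt{\log(2N)}$. So the first bracket is $O(k\tau L^{3/2})$.

For each fixed $u$, the second bracket divided by $\tau$ has exponential moment at most one. The times and signs of the updates determine all the filters, so $u$ ranges over a deterministic set of at most $(2n)^k$ vectors. By a union bound, with probability at least $1-e^{-10L}$, the second bracket is at most $\tau(k\log(2n)+10L)$ for all of them.

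On that event the displayed inequality is false if $C_0$ is large enough. Every miss then occurs at a failed search or at one of fewer than $k$ updates. ∎

### C.3 The envelope

We claim that, with probability at least $1-e^{-10L}$, the prediction $c^\tau$ has $O(LJ/\tau^2)$ misses, and has none if $\tau^2\ge16J$.

If $\tau^2\ge16J$, apply Lemma 6 to singletons. The deterministic filters in step 1 of FENCE satisfy $|\langle\ell,\theta\rangle|\le\tau/2+2\sigma\le2\tau$. Also $\langle\ell,z\rangle$ is $\sqrt2\tau$-subgaussian. So the probability of any miss is at most $2ne^{-(\Gamma-2)^2/4}\le e^{-10L}$.

If $\tau^2<16J$, we may assume $J/\tau^2\le n$, since otherwise the claim is trivial. The least budget $k\ge J/\tau^2$ satisfies $k\le16J/\tau^2$. Whenever the weighted median misses, trackers holding at least half the weight miss too. The total weight then falls to at most $3/4$ of its value. It starts at $O(L^2)$, and on the event of Lemma 7 it stays above $2^{-17k}$. The number of misses is thus $O(k+L)=O(LJ/\tau^2)$. This proves the claim.

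Suppose the claim's event holds at all $O(L)$ scales. The top scale never misses, because it exceeds $8R$ and $J\le\rho^2\le4R^2$. Let $\hat c_t$ be the point chosen in step 2, before projection.

If no scale misses in round $t$, then $|y_t-\hat c_t|\le4\Gamma\sigma=B$. Otherwise let $\tau$ be the largest scale that misses. All larger intervals contain $y_t$, so $\tau_*\le2\tau$ and $|y_t-\hat c_t|\le4\Gamma\tau$. Hence

$$\sum_t(|y_t-\hat c_t|-B)_+^2\lesssim\sum_\tau\Gamma^2\tau^2\cdot\frac{LJ}{\tau^2}\lesssim L^5J.$$

The exceptional event has probability $O(Le^{-10L})$, and always $|y_t-c_t|\le2R+|z_t|$. With Lemma 2, we obtain

$$\Delta\lesssim L^5J+\sigma^2.\tag{6}$$

### C.4 The experts

Let $d_j=\max_i\|(I-P_j)a_i\|$. These numbers are nonincreasing and reach zero. Fix the least $j$ with $\rho d_j<\sigma(j+1)$. We first show that

$$\sigma^2j\le25H.\tag{7}$$

If $j\ge1$, then $\rho d_{j-1}\ge\sigma j$. The first $j$ selected atoms, multiplied by $\pm\rho$, generate a cross-polytope inside $\rho K_A$. Its $j$-dimensional volume is $(2\rho)^jd_0\cdots d_{j-1}/j!\ge(2\sigma)^j$. A $j$-dimensional ball of radius $r\le\sigma\sqrt j/5$ has volume at most $(r\sqrt{2\pi e/j})^j\le\sigma^j$. So $\mathcal N(\rho K_A,r)\ge2^j$ for all such $r$, which proves (7).

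Write $W=W^j$, $f=f^j$ and $\Lambda=(2R/\sigma)^2$. Then $W^\top W=(I+\Lambda P_j)^{-1}$. It follows that $\|W\|_F^2\le n$, $0<W_{tt}\le1$, and

$$\rho\|Wa_i\|\le\rho d_j+\sigma\le\sigma(j+2),$$
$$\|I-W\|_F^2\le2\sum_t(1-W_{tt})\le-2\log\det W=j\log(1+\Lambda)\lesssim jL.$$

Take $\theta'_t=o_t^j+(W\theta)_t$. Then

$$\theta'_t-\theta_t=(1-W_{tt})(c_t-\theta_t)-\sum_{s<t}W_{ts}z_s .$$

Also $\mathbb E(c_t-\theta_t)^2\le\mathbb E(c_t-y_t)^2\le2B^2+2\mathbb E(|y_t-c_t|-B)_+^2$. Therefore

$$\mathbb E\|\theta'-\theta\|^2\lesssim B^2jL+\Delta .$$

By convexity, and then because $f_t$ is a projection onto an interval containing $\tilde y_t$,

$$(f_t-\tilde y_t)^2-(\theta'_t-\tilde y_t)^2\le2(\tilde y_t-f_t)(\theta'_t-f_t)\le4B\xi_t\Big((W\theta)_t-\sum_ib_i\Big).$$

Sum over $t$ and use (2) with $A=\sigma(j+2)$. The hypothesis of Lemma 1 holds with $Z\lesssim B\sigma(j+1)L$. That lemma, together with (6) and (7), gives

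$$\mathbb E\|x-\theta\|^2\lesssim B^2(j+1)L+\Delta\lesssim L^4(H+\sigma^2)+L^5J.$$

The second inequality of the theorem follows from Proposition 2. ∎

## D Lower bound proof

**Proof of Proposition 2.** Let the noise be Gaussian, and let $P_\theta$ be the law of $y$. By convexity of the loss, it suffices to consider deterministic forecasters.

*The jump term.* Take a family $(v^t)$ admissible in the definition of $J$, and put $\theta^\epsilon=\frac12\sum_t\epsilon_tv^t$. By Markov's inequality, $\theta^\epsilon\in K$ with probability at least $3/4$.

Fix $t$, and let $\epsilon'$ be $\epsilon$ with sign $t$ flipped. With probability at least $1/2$, both $\theta^\epsilon$ and $\theta^{\epsilon'}$ lie in $K$. Their pasts differ by at most $\sigma$ in Euclidean norm. So the two densities of $y_{<t}$ satisfy $\int\min(p,p')\ge2\Phi(-1/2)>0.6$, where $\Phi$ is the standard normal distribution function. Their $t$-th entries differ by $v_t^t$, so the two risks in round $t$ average at least $0.15(v_t^t)^2$. Averaging over $\epsilon$ and summing over $t$ gives $F(K)\ge J(K)/16$.

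*The entropy term.* This is the argument of Yang and Barron (1999), with the reference law built from the forecaster. Suppose $x$ has risk at most $\phi$ on $K$. Let $Q$ be the law under which $y_t\sim N(x_t(y_{<t}),\sigma^2)$ given the past. The chain rule gives $\mathrm{KL}(P_\theta\|Q)\le\phi/(2\sigma^2)$ for all $\theta\in K$.

Take a maximal subset $\{\theta^1,\dots,\theta^M\}$ of $K$ with pairwise distances above $4\sqrt\phi$. Then $M\ge\mathcal N(K,4\sqrt\phi)$. The events $A_i=\{\|x-\theta^i\|\le2\sqrt\phi\}$ are disjoint, and $P_{\theta^i}(A_i)\ge3/4$. Some $i$ has $Q(A_i)\le1/M$. For this $i$, data processing gives

$$\tfrac34\log M-\log2\le\mathrm{KL}(P_{\theta^i}\|Q).\tag{8}$$

Hence $H(K)\le17F(K)+\sigma^2$. Also $H(K)\le R_K^2$. Testing between $\pm\theta$ with $\|\theta\|=\min(R_K,\sigma)$ gives

$$F(K)\ge S(K)\gtrsim\min(R_K^2,\sigma^2).\tag{9}$$

Together these imply $H(K)\lesssim F(K)$. ∎

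**Proof of Corollary 1.** Since $S\le F$, it remains to show $H\lesssim S\log(2+R_K/\sigma)$. If $R_K\le\sigma$, this follows from (9). Otherwise $S\gtrsim\sigma^2$.

Let $\mathbb B$ be the Euclidean unit ball and $r_0=4\sqrt{2S}$. Apply (8) to a smoother of risk at most $2S$, the set $K\cap4r_0\mathbb B$, and $Q=P_0$. This gives $\log\mathcal N(K\cap4r\mathbb B,r)\le m$ at $r=r_0$, for some $m\lesssim S/\sigma^2$. The same bound holds for all $r\ge r_0$, because $K\cap4r\mathbb B\subset(r/r_0)(K\cap4r_0\mathbb B)$.

The part of $K$ inside any ball of radius $4r$ lies in a translate of $2(K\cap4r\mathbb B)$. So $\mathcal N(K,2r)\le e^m\mathcal N(K,4r)$. Iterating gives $\log\mathcal N(K,2r_0)\lesssim m\log(2+R_K/\sigma)$, as required. ∎

## E Proof of Corollary 2

The vector $U\mathbf 1$ is a jump at time 1. Let $A$ be the side of a minimum cut that does not contain vertex 1. Then $(C_n/\lambda)\mathbf 1_A$ is a jump at time $\min A$. Both vectors lie in $K_G$, which proves the lower bound.

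Now take any admissible family $(v^t)$. The constraint on the first coordinate gives $v_1^1\le U$. For $t\ge2$, every level between $v_t^t/2$ and $v_t^t$ separates vertex $t$ from vertex 1. Integrating over levels gives $\mathrm{TV}_G(v^t)\ge\lambda v_t^t/2$. By the inequalities of Khintchine and Minkowski,

$$C_n\ge\mathbb E\,\mathrm{TV}_G\Big(\sum_t\epsilon_tv^t\Big)\ge\frac1{\sqrt2}\sum_{\{r,s\}\in E}\Big(\sum_t(v^t_r-v^t_s)^2\Big)^{1/2}\ge\frac1{\sqrt2}\Big(\sum_t\mathrm{TV}_G(v^t)^2\Big)^{1/2}.$$

Thus $\sum_{t\ge2}(v_t^t)^2\le8C_n^2/\lambda^2$.

For the algorithm, we use the tree decomposition of Räcke (2002), as constructed by Harrelson, Hildrum and Rao (2003). It yields in polynomial time $O(n)$ nonempty proper vertex sets $A$ with the following property. If $b\perp\mathbf 1$ satisfies $|\langle b,\mathbf 1_A\rangle|\le\operatorname{cut}(A)$ for all these sets, then $b$ is the divergence of a flow carrying at most $q=O(\log^3(en))$ on each edge.

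Replacing sets by their complements, assume none contains vertex 1. Summation by parts gives, for all $b\perp\mathbf 1$,

$$\langle b,\theta\rangle\le q\,\mathrm{TV}_G(\theta)\max_A\frac{|\langle b,\mathbf 1_A\rangle|}{\operatorname{cut}(A)} .$$

Every linear functional on $\{\theta:\theta_1=0\}$ is represented by such a $b$. By duality,

$$\theta-\theta_1\mathbf 1\in q\,\mathrm{TV}_G(\theta)\operatorname{conv}\{\pm\mathbf 1_A/\operatorname{cut}(A)\}.$$

Let $K'$ be the symmetric convex hull of $U\mathbf 1$ and the vectors $C_n\mathbf 1_A/\operatorname{cut}(A)$. Then $K'\subset K_G\subset(1+q)K'$. Rescale these atoms by a common factor so that their norms are at most one, and apply Theorem 2 to $(1+q)K'$. Its entropy term and jump energy are at most $(1+q)^2$ times those of $K_G$. Proposition 2 completes the proof. ∎
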